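# Near-Optimal Learning of the Best Correlated Equilibrium in Unknown Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite games whose mean rewards are unknown and are observed, with noise, only at the joint action played. The goal is to earn the welfare of the best correlated equilibrium while keeping every player's regret small. We determine all achievable trade-offs between these two goals, up to one logarithmic factor, for any number of players and actions. For two players with $m_1$ and $m_2$ actions and a large horizon $T$, the balanced rate is $\tilde\Theta((m_1m_2)^{1/3}T^{2/3})$ for correlated equilibria and $\tilde\Theta((m_1+m_2)^{1/3}T^{2/3})$ for coarse correlated equilibria. Any guarantee of sublinear welfare regret forces the players' regret up to $\Omega(T^{2/3})$. We also show that near almost every game the optimal rate is $O(1)$, $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$, and we identify which.

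## 1 Introduction

When the participants in a road network, an auction or a shared channel all use no-regret algorithms, their empirical play approaches a set of equilibria. Low swap regret leads to correlated equilibria (CE), and low external regret to coarse correlated equilibria (CCE) [10, 14]. Regret $\tilde O(\sqrt T)$ is possible even when the game is unknown and the feedback is bandit [2, 8, 16]. These guarantees do not say which equilibrium is reached, and equilibria of the same game can have very different welfare. We ask what it costs to reach the best one.

We judge a learner by two numbers. Its *welfare regret* $B$ is its shortfall against the best equilibrium. Its *equilibrium regret* $S$ is the largest swap regret (for CE) or external regret (for CCE) of a player. Let player $i$ have $m_i$ actions, let $A=\prod_i m_i$, and put

$$D=A\quad\text{for CE},\qquad\qquad D=A/\min_i m_i\quad\text{for CCE}.$$

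Our main result is that, up to one logarithmic factor, a pair with $B,S\le T/256$ is achievable if and only if

$$\min\{B,S\}\ge\sqrt{AT}\qquad\text{and}\qquad S^2\min\{B,S\}\ge DT^2. \tag{1}$$

This has three consequences.

- Dynamics with regret $o(T^{2/3})$ lose a constant amount of welfare per round in some game, however much the players communicate.
- For CE, the rate $\tilde O(A^{1/3}T^{2/3})$ obtained by estimating the whole game and then committing is the optimal balanced rate.
- For CCE, that rate can be improved polynomially. With two players, the product $m_1m_2$ in the leading term becomes the sum $m_1+m_2$.

The exponent $2/3$ is not confined to degenerate games. Near almost every game, it is the true exponent exactly when the best equilibrium depends on a reward outside its own support. The game of Chicken has this property.

**Related work.** Greenwald and Hall [12] proposed learning rules that select a welfare-maximizing CE, without finite-time guarantees. Roughgarden [22] shows that no-regret play is approximately efficient in smooth games, whereas we place no condition on the game. Finding good equilibria is computationally hard in succinct games [5, 19], and there are computational barriers for no-regret dynamics as well [1]. Our lower bounds are statistical. Zhang et al. [26] compute optimal equilibria of a given game through a zero-sum game between a mediator and a deviator. We use this formulation, but we must also pay for every reward that we observe. To our knowledge, the minimax regret of learning the best CE or CCE had not been determined.

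The closest trade-off is due to Bernasconi et al. [7], in sequential persuasion with an unknown prior. They obtain essentially tight regrets $T^\alpha$ for the sender and $T^{1-\alpha/2}$ for the receiver, for $\alpha\in[1/2,2/3]$. The same curve forms part of the boundary of (1). Our result also covers larger welfare regrets and gives the dependence on the size of the game, which is where CE and CCE differ.

Rates of order $T^{2/3}$ are known for principal–agent problems [11], VCG mechanisms [17], bandits with cost subsidy [24] and egalitarian bargaining [25]. The lower bounds of Tossou et al. [25] and Sinha et al. [24] hide a small change that moves a benchmark by a constant. Bai et al. [4] use a similar instability for Stackelberg equilibria. We use this device too, in a construction with order $D$ separate hiding places, each of which is costly to inspect under both criteria.

Our CCE algorithm draws on sampled exponential weights for matrix games [13], on learning with predictable sequences [21], and on exponentially growing constraint penalties [23]. Our local classification resembles that of partial monitoring games [6].

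**Paper organization.** Section 2 defines the problem and Section 3 gives the algorithms. Section 4 states the upper bounds, the lower bounds and the local classification, with proof sketches. Section 5 lists open questions. Complete proofs are in the appendix.

## 2 Background and Problem Statement

There are $n\ge2$ players. Player $i$ has an action set $\mathcal A_i$ of size $m_i\ge2$, and $\mathcal A=\prod_i\mathcal A_i$. Each joint action $a$ has an unknown distribution over reward vectors $(r_0,r_1,\dots,r_n)\in[0,1]^{n+1}$, with means $u_0(a),\dots,u_n(a)$. Coordinate $i\ge1$ is the reward of player $i$. Coordinate $0$ is the objective, which we call welfare. The main case is *social welfare*, where $r_0=\frac1n\sum_{i\ge1}r_i$.

In each round $t=1,\dots,T$, a possibly randomized *learner* chooses $a_t\in\mathcal A$ and observes a fresh reward vector for $a_t$. The horizon is known. The learner can be a mediator, or a procedure that all players simulate from public observations. Every profile of decentralized bandit algorithms defines a learner, so our lower bounds apply to such profiles.

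For a function $f$ on $\mathcal A$ and a distribution $p$, we write $f(p)=\sum_ap(a)f(a)$.

### 2.1 Solution concepts

**Definition 1 (Deviation).** A deviation $j=(i,\phi)$ consists of a player $i$ and a map $\phi:\mathcal A_i\to\mathcal A_i$. Its gain is
$$g_j(a)=u_i(\phi(a_i),a_{-i})-u_i(a).$$
For CE, $\Phi$ is the set of all deviations. For CCE, $\Phi$ consists of the constant maps $\phi\equiv b$, written $(i,b)$, and a null deviation $0$ with $g_0\equiv0$.

**Definition 2 (Best equilibrium).** Let $\operatorname{gap}(p)=\max_{j\in\Phi}g_j(p)$, which is nonnegative. A distribution $p$ is an equilibrium if $\operatorname{gap}(p)=0$. The equilibria form a nonempty polytope. We write $W^*$ for the maximum of $u_0$ over this polytope and $p^*$ for a maximizer.

### 2.2 Performance criteria

**Definition 3 (Regrets).** The welfare regret and the equilibrium regret are
$$R^{\rm w}_T=\sum_{t=1}^T\big(W^*-u_0(a_t)\big),\qquad R^{\rm eq}_T=\max_{j\in\Phi}\sum_{t=1}^Tg_j(a_t).$$
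A pair $(B,S)$ is *achievable* if one learner has $\mathbb E R^{\rm w}_T\le B$ and $\mathbb E R^{\rm eq}_T\le S$ in every game with the given action sets.

Terms of either sum may be negative, and our lower bounds allow the learner to exploit this.

**Example 1 (Chicken).** Consider this variant of Aumann's example [3], with social welfare as the objective.

| | Stop | Go |
|---|---|---|
| **Stop** | $6/8,\ 6/8$ | $2/8,\ 7/8$ |
| **Go** | $7/8,\ 2/8$ | $1/8,\ 1/8$ |

The best Nash equilibrium has welfare $9/16$. The best CE is uniform on the three joint actions other than (Go, Go), and has welfare $10/16$. The weight that an equilibrium can put on (Stop, Stop) depends on how bad a collision is. A learner that plays the best CE never observes a collision.

## 3 Methods Description

**Generic structure.** Both algorithms take an integer exploration budget $N$ with
$$L\sqrt{AT}\le N\le T/3,\qquad\text{where } L=2\ln(2AT). \tag{2}$$
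They learn the rewards of the joint actions they want to play by optimism. They spend $O(N)$ further rounds on the rewards that players would obtain by deviating. The two algorithms differ in how they spend these rounds.

### 3.1 Construction of the optimistic rewards

Suppose $a$ has been played $\nu$ times so far, with empirical means $\hat u_i(a)$. For $i=0,\dots,n$, set
$$U_i(a)=\min\Big\{1,\ \hat u_i(a)+\sqrt{L/(2\nu)}\Big\},\qquad \beta(a)=\min\Big\{1,\sqrt{2L/\nu}\Big\}.$$
Both quantities equal $1$ when $\nu=0$. A subscript $t$ or $s$ denotes their value at the start of round $t$ or step $s$.

### 3.2 Correlated equilibria

For CE, uniform exploration is enough. We relax the estimated constraints so that no true equilibrium is lost.

> **Algorithm 1.**
> 1. Play each joint action $\lceil N/A\rceil$ times. Let $\hat g_j$ be the gains computed from the resulting empirical means.
> 2. Set $\varepsilon=\sqrt{LA/(2N)}$ and $\hat{\mathcal P}=\{p:\hat g_j(p)\le2\varepsilon\text{ for all }j\in\Phi\}$.
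> 3. In each remaining round, choose $p_t\in\arg\max_{p\in\hat{\mathcal P}}U_{t,0}(p)$ and play $a_t\sim p_t$.

The set $\hat{\mathcal P}$ is nonempty because it contains the equilibria of the empirical game.

### 3.3 Coarse correlated equilibria

**Sharing a probe.** For CCE we want accuracy $\varepsilon$ from about $D/\varepsilon^2$ exploratory rounds. This is too few to estimate all $A$ entries. Instead we maintain a distribution $q_s$ over deviations and estimate only the reward of a deviation drawn from $q_s$. The reward $u_i(b,a_{-i})$ of a constant deviation does not depend on $a_i$. One observation therefore serves $m_i$ joint actions.

**Weighing welfare against incentives.** The Lagrange multipliers of the equilibrium constraints have no bound that is uniform over games. We start with a very large weight on welfare and halve it whenever the estimated gain from deviating crosses a threshold. A stage that crosses the threshold must have earned a surplus of optimistic welfare. This surplus pays for the next stage.

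Let
$$H=\sum_im_i,\quad \ell=\lfloor T/N\rfloor-2,\quad \rho=\sqrt{3DNL},\quad \eta=L/\rho,\quad \theta_k=20\rho T\,2^{-k}.$$

> **Algorithm 2.** Start in stage $k=1$ with $s_1=1$. For each step $s=1,\dots,N$:
> 1. Define distributions on $\mathcal A$ and on $\Phi$ by
> $$p_s(a)\propto\exp\Big(\eta\theta_k\sum_{r=s_k}^{s}U_{r,0}(a)-\eta\sum_{r=s_k}^{s-1}x_r(a)\Big),\qquad q_s(j)\propto\exp\Big(\eta\sum_{r=s_k}^{s-1}y_r(j)\Big).$$
> 2. *Block.* Draw $a_s\sim p_s$ and play it for $\ell$ rounds.
> 3. *First probe.* Draw $j\sim q_s$. If $j=0$, play anything for one round and set $x_s=0$. If $j=(i,b)$, draw $c$ uniformly from $\mathcal A_{-i}$, play $(b,c)$, and let $X$ be the reward of player $i$. Set
> $$x_s(a)=|\mathcal A_{-i}|\,X\,\mathbf 1\{a_{-i}=c\}-U_{s,i}(a).$$
> 4. *Second probe.* Draw $(i',b')$ uniformly from the $H$ non-null deviations, play $(b',a_{s,-i'})$, and let $Y$ be the reward of player $i'$. Set $y_s(0)=0$ and
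> $$y_s(i,b)=H\,Y\,\mathbf 1\{(i,b)=(i',b')\}-U_{s,i}(a_s).$$
> 5. If $\sum_{r=s_k}^sx_r(p_r)\ge27\rho$, declare stage $k$ *complete*, set $s_{k+1}=s+1$, and increase $k$ by one.
>
> Play arbitrarily in the fewer than $N$ rounds that remain.

The sum defining $p_s$ includes the current vector $U_{s,0}$. This is what allows $\theta_k$ to be large at no cost.

## 4 Theoretical analysis

**Regret analysis.** The upper bounds hold for any objective $r_0$.

**Theorem 1 (Upper bound for CE).** *Under (2), Algorithm 1 satisfies*
$$\mathbb E R^{\rm w}_T\le5N,\qquad \mathbb E\max_{t\le T}R^{\rm eq}_t\le4N+3T\sqrt{LA/N}.$$

*Sketch.* With high probability, $\hat{\mathcal P}$ contains $p^*$ and all its members have gap at most $4\varepsilon$. Optimism then controls the welfare. See Appendix B.

**Theorem 2 (Upper bound for CCE).** *Under (2), with $D=A/\min_im_i$, Algorithm 2 satisfies*
$$\mathbb E R^{\rm w}_T\le6N,\qquad \mathbb E\max_{t\le T}R^{\rm eq}_t\le6N+125\,L^{3/2}\,T\sqrt{D/N}.$$

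*Sketch.* Both estimators have second moment $O(D)$, so both exponential-weights updates have regret $O(\rho)$ in each stage. The optimistic welfare deficits of the stages sum to at most $1/T$. There are $O(\log T)$ stages, because the surplus that a complete stage must earn doubles each time. See Appendix C.

The maximum over $t$ also gives protection against arbitrary opponents. Suppose actions, rewards and a source of randomness are public. Each player can follow the learner until someone departs from it, and then switch to an adversarial bandit algorithm. Whatever the others do, her expected regret is at most the bound above, plus one, plus the regret bound of that algorithm.

**Lower bounds.** The next theorem holds for both CE and CCE, with the corresponding $D$. It holds even if the guarantees are required only for social welfare.

**Theorem 3 (Lower bounds).** *If $1\le B,S\le T/256$ and $(B,S)$ is achievable, then*
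$$\min\{B,S\}\ge\frac{\sqrt{AT}}{128}\qquad\text{and}\qquad S^2\min\{B,S\}\ge10^{-7}DT^2.$$

*Sketch.* In a base game, player 1 gains $\varepsilon\approx S/T$ by leaving any joint action of maximal welfare. There are $\Omega(D)$ entries such that lowering any one of them by $2\varepsilon$ creates an equilibrium of maximal welfare. The learner must rule out these alternatives before it gives up on that welfare, which takes $\Omega(D/\varepsilon^2)$ probes. Each probe has low welfare and also adds a constant to the regret of player 2. See Appendix D.

**Corollary 1 (The achievable region).** *Let $1\le B,S\le T/256$. Condition (1) is necessary for achievability, up to absolute constants. Conversely, if (1) holds, then $(12LB,\,137LS)$ is achievable.*

*Proof.* Necessity is Theorem 3. For the converse take $N=\lceil L\min\{B,S\}\rceil$, so that $L\sqrt{AT}\le N\le2L\min\{B,S\}$. If $N>T/3$, the claim holds because both regrets are at most $T$. Otherwise apply Theorem 1 or 2, using $T\sqrt{D/N}\le S/\sqrt L$. ∎

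In particular, the smallest achievable value of $\max\{B,S\}$ is
$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{AT}+D^{1/3}T^{2/3}\big\}\Big).$$
For fixed action sets and exponents $\alpha,\gamma<1$, the pair $(T^\alpha,T^\gamma)$ is achievable up to logarithms exactly when $\alpha\ge1/2$ and $\gamma\ge\max\{2/3,\,1-\alpha/2\}$.

**Rates near a typical game.** Now let all rewards be independent Bernoulli variables, so that a game is a point of $\Omega_0=(0,1)^{(n+1)A}$. For $\mathcal U\subset\Omega_0$, define
$$\mathfrak R_T(\mathcal U)=\inf_{\text{learners}}\ \sup_{v\in\mathcal U}\ \max\{\mathbb E_vR^{\rm w}_T,\ \mathbb E_vR^{\rm eq}_T\}.$$

**Theorem 4 (Local classification).** *Fix CE or CCE. For Lebesgue-almost every $u\in\Omega_0$ and every sufficiently small closed cube $\mathcal U$ centered at $u$, the best equilibrium $p^*(v)$ is unique and has the same support $P$ for all $v\in\mathcal U$. With constants depending on $\mathcal U$:*

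- *(a) if $p^*$ is constant on $\mathcal U$, then $\mathfrak R_T(\mathcal U)=O(1)$;*
- *(b) if $p^*$ is not constant but depends only on the rewards of joint actions in $P$, then $\mathfrak R_T(\mathcal U)=\Theta(\sqrt T)$;*
- *(c) otherwise, $\mathfrak R_T(\mathcal U)=\Theta(T^{2/3})$.*

*Almost every game in a neighborhood of Example 1 is of type (c).*

*Sketch.* Near almost every game, keeping both regrets small is equivalent to keeping the vector of play counts close to $Tp^*(v)$. In case (c), every observation of a relevant reward outside $P$ adds to the error in this vector. See Appendix E.

## 5 Conclusion and Future Directions

Reaching some equilibrium of an unknown game costs regret of order $\sqrt T$, while reaching the best one costs $T^{2/3}$. We found the full trade-off with welfare and its dependence on the action sets, which separates CE from CCE. We also identified the typical games in which the higher cost is paid.

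A factor $O(\log(AT))$ remains between the two sides of Corollary 1. Algorithm 2 uses cancellation between rounds, and we do not know whether its rate survives when only positive per-round errors are counted. It would also be useful to find the quantity that replaces $D$ in succinct games and in games with states.

## Appendix A. Notation and common estimates

Let $\nu_t(a)$ be the number of plays of $a$ in the first $t$ rounds. Facts 1–4 are standard results, stated in Appendix F.

Since $A\ge2^n$, we have $A\ge4$ and $n+1\le A$. Condition (2) gives $L>6$. It also gives $N^2\ge L^2AT\ge3L^2AN$, and hence $N\ge3L^2A$.

Let $\mathcal E$ be the event that, for all $i$, $a$ and $1\le\nu\le T$, the mean of the first $\nu$ samples of coordinate $i$ at $a$ is within $\sqrt{L/(2\nu)}$ of $u_i(a)$. By Fact 1,
$$\Pr(\mathcal E^c)\le2A^2Te^{-L}=\frac1{2T}.$$
On $\mathcal E$, at all times,
$$0\le U_i(a)-u_i(a)\le\beta(a). \tag{3}$$

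**Lemma 1 (Sum of widths).** *Assume (2). Consider disjoint blocks of $\ell\le T/N$ rounds each, where block $s$ repeats a joint action $a_s$. If $\beta_s$ is computed at the start of block $s$, then $\ell\sum_s\beta_s(a_s)\le2N$.*

*Proof.* Let $k_a$ be the number of blocks that play $a$. The first of these contributes at most $\ell$. A block preceded by $k\ge1$ others on $a$ contributes at most $\sqrt{2L\ell/k}$. Since $\ell\sum_ak_a\le T$, the Cauchy–Schwarz inequality bounds the total by
$$A\ell+2\sqrt{2L\ell}\sum_a\sqrt{k_a}\le\frac{AT}N+2\sqrt{2LAT}\le\frac N{L^2}+\frac{2\sqrt2N}{\sqrt L}\le2N.\qquad∎$$

## Appendix B. Proof of Theorem 1

Exploration lasts at most $N+A\le2N$ rounds. The sums below range over the remaining rounds. On $\mathcal E$ we have $|\hat g_j(a)-g_j(a)|\le2\varepsilon$ for all $j$ and $a$. Hence $p^*\in\hat{\mathcal P}$, and every $p\in\hat{\mathcal P}$ has $\operatorname{gap}(p)\le4\varepsilon$.

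**Welfare regret.** Because $a_t\sim p_t$ given the past,
$$\mathbb E\sum_t\big(W^*-u_0(a_t)\big)=\mathbb E\sum_t\big(W^*-U_{t,0}(p_t)\big)+\mathbb E\sum_t\big(U_{t,0}(a_t)-u_0(a_t)\big).$$
On $\mathcal E$, the first sum is nonpositive, since $U_{t,0}(p_t)\ge U_{t,0}(p^*)\ge W^*$. The second is at most $2N$ on $\mathcal E$, by (3) and Lemma 1 with $\ell=1$. Each sum is always at most $T$. Thus $\mathbb ER^{\rm w}_T\le2N+2N+1\le5N$.

**Equilibrium regret.** We have $\ln|\Phi|\le\ln(nA^A)\le AL$. By Fact 1 and a union bound, with probability at least $1-e^{-L}$, all partial sums of $g_j(a_t)-g_j(p_t)$, for all $j$, are at most
$$\sqrt{2T(A+1)L}\le2\sqrt{ALT}\le N.$$
When this event and $\mathcal E$ both hold, $\max_tR^{\rm eq}_t\le2N+4\varepsilon T+N$. They fail with total probability at most $1/T$, which adds at most $1$ to the expectation. Finally, $4\varepsilon\le3\sqrt{LA/N}$. ∎

## Appendix C. Proof of Theorem 2

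### C.1 The estimators

Here $D=\max_i|\mathcal A_{-i}|$. A sum of integers that are each at least $2$ is at most their product. Applying this to all the $m_i$ except a smallest one gives
$$H\le D+\min_im_i\le2D\le A.$$

Let $\mathcal F_s$ be the history through step $s$. Define the optimistic gains
$$G_s(a,0)=0,\qquad G_s(a,(i,b))=u_i(b,a_{-i})-U_{s,i}(a),$$
and extend them bilinearly to distributions. They are $\mathcal F_{s-1}$-measurable and lie in $[-1,1]$. On $\mathcal E$, (3) gives
$$G_s(a,j)\le g_j(a)\le G_s(a,j)+\beta_s(a). \tag{4}$$
The sampling rules of the two probes give
$$\mathbb E[x_s(a)\mid\mathcal F_{s-1}]=G_s(a,q_s),\qquad \mathbb E[y_s(j)\mid\mathcal F_{s-1}]=G_s(p_s,j).$$

Each estimator is a difference of two nonnegative terms, the second of which is at most $1$. The first term has conditional second moment at most $D$ for $x_s(a)$ and at most $H$ for $y_s(j)$. So every coordinate of $x_s$ and $y_s$ has conditional second moment at most $3D$. Also $|x_s(a)|\le D$ and $|y_s(j)|\le2D$. The definitions of $\rho$ and $\eta$, together with $N\ge3L^2A$, give
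$$2D\eta\le1,\qquad D\le\rho,\qquad 3D\eta^2N=L.$$

### C.2 Exponential weights with a known part

**Lemma 2.** *Let $\ln K\le L$. For $s\le N$, let $h_s\in\mathbb R^K$ be $\mathcal F_{s-1}$-measurable. Let $\xi_s\in\mathbb R^K$ be $\mathcal F_s$-measurable, with conditional mean $\mu_s$. Suppose each coordinate of $\xi_s$ has absolute value at most $1/\eta$ and conditional second moment at most $3D$. Let*
$$\pi_s\propto\exp\Big(\eta\sum_{r\le s}h_r+\eta\sum_{r<s}\xi_r\Big).$$
*With probability at least $1-(K+3)e^{-L}$, for all $s\le N$ and all distributions $\pi$,*
$$\sum_{r\le s}\langle\pi-\pi_r,\,h_r+\mu_r\rangle\le5\rho,\qquad\Big|\sum_{r\le s}\langle\pi_r,\,\xi_r-\mu_r\rangle\Big|\le2\rho.$$

*Proof.* Suppose $Z_r>0$ is adapted, $z_r$ is predictable, and $\mathbb E[Z_r\mid\mathcal F_{r-1}]\le\exp(z_r+3D\eta^2)$. By Ville's inequality and $3D\eta^2N=L$, with probability at least $1-e^{-L}$,
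$$\sum_{r\le s}\ln Z_r\le\sum_{r\le s}z_r+2L\quad\text{for all }s\le N. \tag{5}$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, this applies to the following $K+3$ choices of $(Z_r,z_r)$:

- $\big(\langle\pi_r,e^{\eta\xi_r}\rangle,\ \eta\langle\pi_r,\mu_r\rangle\big)$;
- $\big(e^{-\eta\xi_r(k)},\ -\eta\mu_r(k)\big)$, for each coordinate $k$;
- $\big(e^{\pm\eta\langle\pi_r,\xi_r\rangle},\ \pm\eta\langle\pi_r,\mu_r\rangle\big)$.

The last two choices give the second claim, because $L/\eta=\rho$.

For the first claim, let $\Psi_s=\ln\sum_k\exp\big(\eta\sum_{r\le s}(h_r+\xi_r)(k)\big)$, so that $\Psi_0=\ln K\le L$. The definition of $\pi_s$ and Jensen's inequality give
$$\Psi_s-\Psi_{s-1}=\ln\langle\pi_s,e^{\eta\xi_s}\rangle-\ln\langle\pi_s,e^{-\eta h_s}\rangle\le\ln\langle\pi_s,e^{\eta\xi_s}\rangle+\eta\langle\pi_s,h_s\rangle.$$
Applying (5) to the first two kinds of choice, we obtain for every $k$
$$\eta\sum_{r\le s}(h_r+\mu_r)(k)-2L\ \le\ \Psi_s\ \le\ \eta\sum_{r\le s}\langle\pi_r,h_r+\mu_r\rangle+3L.$$
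Average over $k\sim\pi$ and divide by $\eta$. ∎

### C.3 One stage

Condition on the history at the start of stage $k$, and apply Lemma 2 twice:

- to $p_s$, with $h_s=\theta_kU_{s,0}$ and $\xi_s=-x_s$;
- to $q_s$, with $h_s=0$ and $\xi_s=y_s$.

In both applications, set $h_s=\xi_s=0$ after the stage ends. The two fail with total probability at most $(A+H+7)e^{-L}\le4Ae^{-L}$, and there are at most $T$ stages.

By Fact 1, except with probability $2Ae^{-L}$,
$$\sum_{r\le s}\big(G_r(a_r,j)-G_r(p_r,j)\big)\le\sqrt{2NL}\le\rho\quad\text{for all }s\le N,\ j\in\Phi. \tag{6}$$
Let $\mathcal E'$ be the intersection of $\mathcal E$ with all these events. Its complement has probability at most $\frac1{2T}+(4AT+2A)e^{-L}\le\frac1T$. For the rest of this subsection, assume $\mathcal E'$.

For an initial segment $I$ of stage $k$, define
$$\Delta(I)=\sum_{s\in I}\big(W^*-U_{s,0}(p_s)\big),\qquad V(I)=\sum_{s\in I}G_s(p_s,q_s).$$
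By (3) and (4), $U_{s,0}(p^*)\ge W^*$ and $G_s(p^*,q_s)\le0$. The first application of Lemma 2, with comparator $p^*$, therefore gives
$$\theta_k\Delta(I)+V(I)\le5\rho,\qquad\Big|V(I)-\sum_{s\in I}x_s(p_s)\Big|\le2\rho. \tag{7}$$
The second application gives
$$\sum_{s\in I}G_s(p_s,j)\le V(I)+5\rho\quad\text{for all }j\in\Phi. \tag{8}$$

We draw three conclusions.

1. Taking $j=0$ in (8) gives $V(I)\ge-5\rho$. By (7), $\Delta(I)\le10\rho/\theta_k=2^{k-1}/T$.
2. If $I$ is a complete stage, the stopping rule and (7) give $V(I)\ge25\rho$. Hence $\Delta(I)\le-20\rho/\theta_k=-2^k/T$.
3. The stopping rule always gives $\sum_{s\in I}x_s(p_s)\le27\rho+D\le28\rho$. Hence $V(I)\le30\rho$, and the left side of (8) is at most $35\rho$.

### C.4 Combining the stages

On $\mathcal E'$, conclusions 1 and 2 give
$$\sum_{s=1}^N\big(W^*-U_{s,0}(p_s)\big)\le\frac1T. \tag{9}$$
Indeed, if there is one stage, this is conclusion 1. If the last stage is $k\ge2$, its deficit is at most $2^{k-1}/T$. Stage $k-1$ cancels that deficit, and earlier stages contribute negatively.

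We always have $\Delta(I)\ge-N$, so a complete stage has $2^k\le NT\le T^2/3$. On $\mathcal E'$ there are therefore at most $2\log_2T\le2L$ stages.

**Welfare regret.** At most $3N$ rounds lie outside the blocks. The expected regret in the blocks is
$$\mathbb E\Big[\ell\sum_s\big(W^*-U_{s,0}(p_s)\big)\Big]+\mathbb E\Big[\ell\sum_s\big(U_{s,0}(a_s)-u_0(a_s)\big)\Big].$$
On $\mathcal E'$, the first bracket is at most $1$ by (9), and the second is at most $2N$ by (3) and Lemma 1. Each is always at most $T$. Hence $\mathbb ER^{\rm w}_T\le5N+3\le6N$.

**Equilibrium regret.** On $\mathcal E'$, combine (4), (6), conclusion 3 and Lemma 1. For all $s$ and $j$,
$$\ell\sum_{r\le s}g_j(a_r)\le\ell(70L\rho+\rho)+2N\le125\,L^{3/2}\,T\sqrt{D/N}+2N,$$
where we used $\ell\rho\le T\sqrt{3DL/N}$. A sum that ends inside a block is a convex combination of two consecutive such sums, so it obeys the same bound. The rounds outside the blocks add at most $3N$. The complement of $\mathcal E'$ adds at most $1$ in expectation. ∎

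## Appendix D. Proof of the lower bounds in Theorem 3

Fix a learner that achieves $(B,S)$. All games below use social welfare. Their random rewards are Bernoulli with means in $[\frac12-\varepsilon,\frac12+\varepsilon]$, where $\varepsilon\le1/16$. The relative entropy between two such laws is at most $17\varepsilon^2$.

Each construction has a base game, indexed by $0$, and alternatives that differ from it at one joint action $e$. For a stopping time $\tau\le T$ and an event $F$ determined by time $\tau$, Fact 2 gives
$$2\big(\Pr\nolimits_0(F)-\Pr\nolimits_e(F)\big)^2\le17\varepsilon^2\,\mathbb E_0\nu_\tau(e). \tag{10}$$

Number the players so that $m_1$ is smallest. Call the actions of player 1 *rows*, and the $M=A/m_1\ge m_1$ joint actions of the other players *columns*.

### D.1 The bound on $S^2\min\{B,S\}$

Set $\varepsilon=16S/T$. Let $k=\lfloor m_1/2\rfloor$ for CE and $k=1$ for CCE.

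**Columns.** Call a column *free* if player 2 plays her first action in it. Choose distinct *key* columns $d_1,\dots,d_k$. If $k=1$, choose a free key. If $k\ge2$, choose keys that are not free. A *test* column is one that is neither free nor a key.

If $k=1$, there are at least $M/2$ test columns. If $k\ge2$, then $m_2\ge m_1\ge4$, so at least $3M/4$ columns are not free. Since $k\le M/2$, the keys exist and at least $M/4$ test columns remain.

Define the sets of *good* cells and of *probe* cells by
$$\mathcal G=\{(r,c):r\le k,\ c\ne d_{r'}\text{ for all }r'\ne r\},\qquad \mathcal Q=\{(k+r,c):1\le r\le k,\ c\text{ a test column}\}.$$
Since $\lfloor m_1/2\rfloor\ge m_1/3$, we have $|\mathcal Q|\ge D/12$ for both CE and CCE.

**The base game.** Player 1 has Bernoulli rewards with mean $\frac12+\varepsilon f$. For $1\le r\le k$,
$$f(r,c)=0,\qquad f(k+r,c)=\begin{cases}+1&\text{if }(r,c)\in\mathcal G,\\-1&\text{otherwise,}\end{cases}$$
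and $f=-1$ on any remaining rows.

The other players have deterministic rewards. All of them receive $1$ on $\mathcal G$. Outside $\mathcal G$ they receive $0$, except that player 2 receives $1/2$ in free columns.

**The alternatives.** For $e=(k+r,c)\in\mathcal Q$, game $e$ changes $f(e)$ from $+1$ to $-1$.

In game $e$, the uniform distribution on $\{(r,c),(r,d_r)\}$ is a CE, and hence a CCE. Both cells are good, so every player other than 1 receives the largest possible reward. For player 1, the values of $f$ on the columns $(c,d_r)$ are:

| Row | Values on $(c,d_r)$ |
|---|---|
| $1,\dots,k$ | $(0,0)$ |
| $k+r$ | $(-1,+1)$ |
| $k+r'$ with $r'\le k$, $r'\ne r$ | $(+1,-1)$ |
| any other | $(-1,-1)$ |

No row has a positive average, so player 1 has no profitable deviation.

Welfare equals $(n-\frac12)/n$ on $\mathcal G$ and is at most $(1+\varepsilon)/n$ elsewhere. The difference is at least $1/8$. Thus, in game $e$, $W^*$ is the largest welfare of any cell. Let $Z_t$ count the plays outside $\mathcal G$ in the first $t$ rounds. Then
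$$\mathbb E_eZ_T\le8B. \tag{11}$$

**Two deviations in the base game.** Let $Y_t\le Z_t$ count the plays in $\mathcal Q$.

For CE, let player 1 replace each row $r\le k$ by $k+r$ and keep the other rows. For CCE, let her always play row $2$. In both cases she gains $\varepsilon$ on $\mathcal G$ and at least $-\varepsilon$ elsewhere.

Next let player 2 always play her first action. This maps good cells to good cells and leaves cells in free columns unchanged. At every other cell, including all of $\mathcal Q$, it raises her reward from $0$ to at least $1/2$.

These two deviations show that, in the base game,
$$R^{\rm eq}_T\ge\max\{\varepsilon(T-2Z_T),\ Y_T/2\}. \tag{12}$$

**Change of measure.** Let $\tau$ be the first $t$ with $Z_t\ge64B$ or $Y_t\ge16S$, and let $\tau=T$ if there is none. Put $F=\{Z_\tau\ge64B\}$. By (11) and Markov's inequality, $\Pr_e(F)\le1/8$ for every $e\in\mathcal Q$.

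If $F$ fails, then either $Y_T\ge16S$, or $\tau=T$ and $Z_T<64B\le T/4$. In both cases (12) gives $R^{\rm eq}_T\ge8S$. Since $R^{\rm eq}_T\ge0$, Markov's inequality gives $\Pr_0(F)\ge7/8$.

Finally, $Y_\tau\le\min\{64B+1,16S+1\}\le65\min\{B,S\}$. So some $e\in\mathcal Q$ has $\mathbb E_0\nu_\tau(e)\le65\min\{B,S\}/|\mathcal Q|$. For this $e$, (10) yields
$$\frac98\le17\cdot\frac{256S^2}{T^2}\cdot\frac{65\cdot12\,\min\{B,S\}}D.$$
This implies $S^2\min\{B,S\}\ge10^{-7}DT^2$.

### D.2 The bound on $S$

Again set $\varepsilon=16S/T$. In the last row of the base game, player 1 has mean $1/2$ and the others receive $0$. In all other rows, player 1 has mean $\frac12-\varepsilon$ and the others receive $1$.

For each of the at least $A/2$ cells $e$ outside the last row, game $e$ raises the mean of player 1 at $e$ to $1/2$. Then $e$ is a pure Nash equilibrium and has the largest welfare of any cell.

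Let $F$ be the event that the last row is played at least $T/2$ times. In game $e$, each such play costs at least $1/2$ in welfare, so $\Pr_e(F)\le4B/T\le1/8$. In the base game, the failure of $F$ gives player 1 external regret at least $\varepsilon T/2=8S$, so $\Pr_0(F)\ge7/8$.

Choose $e$ with $\mathbb E_0\nu_T(e)\le2T/A$. Then (10) gives $9/8\le34\varepsilon^2T/A$, and hence $S\ge\sqrt{AT}/128$.

### D.3 The bound on $B$

This is the usual bandit argument [2]. Set $\varepsilon=16B/T$ and give all players the same Bernoulli reward. Its mean is $1/2$ everywhere in the base game. Game $e$ raises it to $\frac12+\varepsilon$ at $e$, which is then a best equilibrium.

Choose $e$ with $\mathbb E_0\nu_T(e)\le T/A$, and let $F=\{\nu_T(e)>T/2\}$. Then $\Pr_0(F)\le2/A\le1/2$. Also $\mathbb E_e[T-\nu_T(e)]\le B/\varepsilon=T/16$, so $\Pr_e(F)\ge7/8$. Now (10) gives $9/32\le17\varepsilon^2T/A$, and hence $B\ge\sqrt{AT}/128$. ∎

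## Appendix E. Proof of Theorem 4

### E.1 Almost every game is regular

Fix the players' mean rewards. This fixes the equilibrium polytope, and the objectives $v_0$ with more than one maximizer lie in finitely many hyperplanes. By Fubini's theorem, $p^*(v)$ is unique for almost every $v$. The set of such $v$ is semialgebraic, so its interior also has full measure (Fact 4).

Fix such a $v$. By Fact 3 there is a constant $C_1$ such that, for every distribution $p$,
$$\|p-p^*(v)\|_1\le C_1\big[(W^*(v)-v_0(p))_++\operatorname{gap}_v(p)\big].$$
Linear programming duality gives a constant $C_2$ with $v_0(p)-W^*(v)\le C_2\operatorname{gap}_v(p)$ for every $p$. Hence, for some $C\ge1$,
$$\|p-p^*(v)\|_1\le C\big[W^*(v)-v_0(p)+C\operatorname{gap}_v(p)\big]\quad\text{for all }p. \tag{13}$$
If (13) holds for $C$, it holds for every larger constant.

The infimum of the admissible $C$ is a semialgebraic function of $v$, and so is $p^*$. By Fact 4, almost every $u$ has a neighborhood on which:

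- $p^*$ is unique and continuously differentiable;
- (13) holds with a single constant $C$;
- each coordinate of $p^*$, and each of its first partial derivatives, is either identically zero or never zero.

Let $\mathcal U$ be a closed cube centered at $u$ inside this neighborhood. On $\mathcal U$, the support $P$ is constant, $p^*$ is Lipschitz, and the coordinates of $p^*$ in $P$ are at least some $c_0>0$.

### E.2 Reduction to play counts

Both regrets are at most $\|\nu_T-Tp^*(v)\|_1$. Conversely, (13) with $p=\nu_T/T$ gives
$$\|\nu_T-Tp^*(v)\|_1\le C\big(R^{\rm w}_T+CR^{\rm eq}_T\big).$$
So $\mathfrak R_T(\mathcal U)$ is within constant factors of
$$\inf_{\text{learners}}\ \sup_{v\in\mathcal U}\ \mathbb E_v\|\nu_T-Tp^*(v)\|_1.$$

### E.3 Upper bounds

To *schedule* a distribution $p$ for $t$ rounds, play each $a$ either $\lfloor tp(a)\rfloor$ or $\lceil tp(a)\rceil$ times, for a total of $t$ plays. The $\ell_1$ rounding error is at most $A$. Below, $\hat v$ denotes empirical means clipped to $\mathcal U$, with unsampled entries set to those of $u$.

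In case (a), schedule $p^*$ for $T$ rounds.

In case (b), use epochs of lengths $1,2,4,\dots$. In each epoch, schedule $p^*(\hat v)$, where $\hat v$ is computed from the previous epoch. Before the epoch of length $2^k$, every $a\in P$ has received at least $\lfloor c_02^{k-1}\rfloor$ fresh samples. Since $p^*$ depends only on these entries,
$$\mathbb E\|p^*(\hat v)-p^*(v)\|_1=O(2^{-k/2}).$$
Summing over the epochs gives total error $O(\sqrt T)$.

In case (c), play every joint action $\lceil T^{2/3}\rceil$ times and then schedule $p^*(\hat v)$. The total error is $O(T^{2/3})+T\cdot O(T^{-1/3})$.

### E.4 Lower bounds

In cases (b) and (c), $p^*$ has a nonzero partial derivative with respect to some entry $v_i(e)$. In case (c) we can choose $e\notin P$. Let $u'$ be $u$ with this entry raised by $\varepsilon$. One coordinate of the derivative is bounded away from zero on $\mathcal U$. So there is $c_1>0$ with
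$$\|p^*(u')-p^*(u)\|_1\ge c_1\varepsilon\quad\text{whenever }u'\in\mathcal U.$$

Suppose a learner has $\mathbb E_v\|\nu_T-Tp^*(v)\|_1\le Q$ on $\mathcal U$, where $Q>0$. Put $\varepsilon=16Q/(c_1T)$. If $u'\notin\mathcal U$, then $Q=\Omega(T)$ and we are done.

Otherwise, the events $\{\|\nu_T-Tp^*(v)\|_1<8Q\}$ for $v=u$ and $v=u'$ are disjoint. Each has probability at least $7/8$ in its own game. The means in $\mathcal U$ are bounded away from $0$ and $1$, so Fact 2 gives
$$\varepsilon^2\,\mathbb E_u\nu_T(e)=\Omega(1).$$
Since $\nu_T(e)\le T$, we get $Q=\Omega(\sqrt T)$. If $e\notin P$, then $\mathbb E_u\nu_T(e)\le Q$, and we get $Q=\Omega(T^{2/3})$.

### E.5 Games near Chicken

In Example 1, let $g_1$ and $g_2$ be the two players' gains from always playing Go. Checking the four joint actions shows that, for every $p$,
$$\tfrac58-u_0(p)=\tfrac12\,p(\text{Go},\text{Go})-\tfrac12\,g_1(p)-\tfrac12\,g_2(p).$$
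At the stated equilibrium, the constraints $p(\text{Go},\text{Go})\ge0$, $g_1(p)\le0$ and $g_2(p)\le0$ are tight. Together with $\sum_ap(a)=1$ they are linearly independent, and the identity shows that their multipliers are positive. All other nontrivial constraints are slack.

The same three constraints therefore determine the unique optimum of every nearby game $v$. That optimum puts no weight on (Go, Go), and it satisfies
$$\frac{p^*(\text{Stop},\text{Stop})}{p^*(\text{Stop},\text{Go})}=\frac{v_1(\text{Stop},\text{Go})-v_1(\text{Go},\text{Go})}{v_1(\text{Go},\text{Stop})-v_1(\text{Stop},\text{Stop})}.$$
This ratio depends on $v_1(\text{Go},\text{Go})$, so we are in case (c). ∎

## Appendix F. Previously known results

**Fact 1 (Ville's and the Azuma–Hoeffding inequalities; see [20] for the latter).** A nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Suppose martingale differences $X_1,\dots,X_t$ each lie in a predictable interval of length $b$. Then, for $x>0$,
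$$\Pr\Big(\max_{s\le t}\sum_{r\le s}X_r\ge x\Big)\le\exp\Big(-\frac{2x^2}{tb^2}\Big).$$

**Fact 2 (Change of measure; [18, Lemma 1] with Pinsker's inequality).** Suppose two games differ only at a joint action $e$. Suppose their reward laws there are mutually absolutely continuous, and the relative entropy of the first with respect to the second is at most $\kappa$. Then, for every learner, stopping time $\tau\le T$ and event $F$ determined by time $\tau$,
$$2\big(\Pr(F)-\Pr{}'(F)\big)^2\le\kappa\,\mathbb E\,\nu_\tau(e),$$
where the expectation is taken in the first game. For Bernoulli laws with means $x$ and $y$, one may take $\kappa=(x-y)^2/(y(1-y))$.

**Fact 3 (Hoffman's bound [15]).** For every feasible finite system of linear inequalities there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times the largest violation at that point.

**Fact 4 (Semialgebraic sets [9]).** Sets and functions defined by first-order formulas over polynomial inequalities are semialgebraic. The boundary of a semialgebraic subset of $\mathbb R^d$ has Lebesgue measure zero. A semialgebraic function on an open semialgebraic set is continuously differentiable on an open semialgebraic subset of full measure, and its partial derivatives there are semialgebraic.
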